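# POINTWISE LOWER BOUNDS ON BANDWIDTH SELECTION IN HAZARD ESTIMATION, AND THEIR EXCEPTIONAL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the kernel estimator of a hazard function under independent right censoring, with a smooth nonnegative kernel and a smooth weight, both compactly supported. In the minimax sense, the bandwidth minimizing the Integrated Squared Error (ISE) cannot be estimated at a relative rate faster than $n^{-1/10}$. We determine how far this bound extends to fixed hazard functions. Among positive $C^2$ hazards with nonzero weighted curvature, every selector obeys it, for infinitely many $n$, outside countably many Lipschitz hypersurfaces. Codimension one is best possible, even for the set on which a selector reaches the rate $n^{-1/2}$. In a nondegenerate $d$-dimensional affine family of $C^\infty$ hazards, the largest Hausdorff dimension of a set on which one selector has relative error $O_P(n^{-\rho})$ is $d$, $d-1$, $d-2$ or $0$, with breaks at $\rho=1/10$, $1/2$ and $3/5$. In contrast, in a generic family, a $C^1$ subfamily on which the rate $n^{-1/10}$ is beaten has at most $\lceil d/2\rceil$ parameters.

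*Keywords:* Hazard functions; Bandwidth selection; Integrated squared error; Superefficiency; Hausdorff dimension

*AMS Subject Classifications:* Primary: 62G07; Secondary: 62G20, 62N02, 28A78

## 1. INTRODUCTION

Let $T$ be a lifetime with hazard function $\lambda$, and let $C$ be an independent censoring time with survival function $G$. The data are $n$ independent copies $(X_i,\delta_i)$ of $X=T\wedge C$ and $\delta=1\{T\le C\}$. Let $H$ be the survival function of $X$, and put $Y(t)=\sum_i1\{X_i\ge t\}$. Smoothing the Nelson–Aalen estimator $\hat\Lambda$ with $K_h=h^{-1}K(\cdot/h)$ gives

$$\hat\lambda_h(x)=\int K_h(x-t)\,d\hat\Lambda(t)=\sum_{i=1}^nK_h(x-X_i)\frac{\delta_i}{Y(X_i)}.$$

Hazard functions are not integrable, so the error is measured with a compactly supported weight $w$:

$$ISE(h,\lambda)=\int(\hat\lambda_h-\lambda)^2w .$$

Its minimizer $\hat h_\lambda$ is the best bandwidth for the sample at hand. A *selector* $\hat h$ is a sequence of measurable functions of the data, one for each $n$. Its relative error is

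$$R_n(\lambda)=|\hat h-\hat h_\lambda|/\hat h_\lambda .$$

Cross-validation has $R_n(\lambda)=O_P(n^{-1/10})$ (Patil, 1993); see Gámiz *et al.* (2016) for later variants. Hall and Marron (1987, 1991) showed for densities that this rate cannot be improved in the minimax sense, and Hall and Johnstone (1992) found the best constant. Fermanian (2001, Theorem 2.1) obtained the bound $n^{-1/10}$ for censored hazard estimation. If the target is the minimizer of the mean of the ISE, the rate is $n^{-1/2}$ for smooth curves (Fan and Marron, 1992; Fermanian, 1999).

The limit theorems for selectors concern a fixed hazard. Fermanian's bound concerns the worse of two hazards, one of which moves with $n$, so it does not say that a selector is slow at any fixed $\lambda$. This distinction can matter: in some nonparametric problems one estimator beats the minimax bound at every fixed point (Brown, Low and Zhao, 1997). Some exceptions are also unavoidable here, because the selector $\hat h=\hat h_{\lambda_0}$ makes no error at $\lambda_0$.

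This paper determines how large the set of exceptions can be. The results assume a smooth kernel and weight, and positive hazards with $\int(\lambda'')^2w>0$.

Section 2 shows that the bound $n^{-1/10}$ holds at every $C^2$ hazard outside a set of codimension one. Among $C^\infty$ hazards, beating $n^{-1/2}$ requires codimension two, under a nondegeneracy condition, and beating $n^{-3/5}$ requires infinite codimension. Section 3 constructs selectors showing that these codimensions and exponents are sharp. Section 4 shows that the extremal sets cannot in general be smooth surfaces. The obstruction comes from the weight $w$, and it is absent from unweighted density estimation.

Several ideas are borrowed. The comparison of two ISE minimizers through the derivative of the criterion is that of Hall and Marron and of Fermanian. Le Cam (1953) proved that points of superefficiency in parametric estimation form a null set. Vovk (2009) proved countability for one parameter, and we too match the sample size to the distance between two exceptional points. Coverings by Lipschitz surfaces are familiar in geometric analysis (Zajíček, 1978). Our construction is a variant of those of Alberti (1991) and Balogh (2003) for functions with a prescribed gradient on a large set. I know of no earlier description of the exceptional sets in bandwidth selection.

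## 2. BOUNDS INVOLVING A SINGLE HAZARD FUNCTION

### 2.1. Assumptions and Notation

Let $\tau=[0,\tau_0]$. The following assumptions hold throughout.

i. $K$ is an even, compactly supported probability density of class $C^3$. We write $\kappa_j=\int u^jK(u)\,du$.

ii. $w$ is nonnegative, of class $C^\infty$, not identically zero, and compactly supported in $(0,\tau_0)$.

iii. $G$ is continuous and $G(\tau_0)>0$.

As in Fermanian (2001), the ISE is minimized over $I_n=[n^{-1},n^{-\gamma}]$, with $0<\gamma<1/5$. If there are several minimizers, $\hat h_\lambda$ is the smallest. The censoring law and the hazard beyond $\tau_0$ are held fixed, and a selector may depend on them. A hazard is thus identified with its restriction to $\tau$.

For $p=2$ or $\infty$, let

$$\mathcal H^p=\Big\{\lambda\in C^p(\tau):\ \min_\tau\lambda>0,\ \int(\lambda'')^2w>0\Big\}.$$

The norm of $L^2(\tau)$ is $\|\cdot\|$. Two bilinear forms govern the problem:

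$$\ell_1(\lambda,f)=\int\lambda''fw,\qquad \ell_2(\lambda,f)=\int\lambda^{(4)}fw .$$

Fermanian's condition (2.1), as used in the proof of his Lemma 5.8, says that $\ell_1(\lambda_0,\cdot)$ does not vanish in the direction of the alternative.

Given a selector, its *exceptional set* $E_\rho$ consists of those $\lambda\in\mathcal H^2$ at which the following bound fails:

$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}P_\lambda\big(R_n(\lambda)>\varepsilon n^{-\rho}\big)\ge\frac12 . \tag{2.1}$$

In particular, $E_\rho$ contains every $\lambda$ at which $R_n(\lambda)=o_P(n^{-\rho})$.

Let $\mathrm{pr}_V$ denote orthogonal projection on $V$. A subset $\Gamma$ of a separable Hilbert space is a *$k$-graph* if there are a $k$-dimensional subspace $V$ and a number $a<1$ such that

$$\|\mathrm{pr}_V(x-y)\|\le a\|x-y\|\qquad(x,y\in\Gamma).$$

Equivalently, $\Gamma$ is the graph of a Lipschitz map from a subset of $V^\perp$ into $V$: it lies in a Lipschitz surface of codimension $k$. A countable union of $k$-graphs is called *$k$-thin*. Unless stated otherwise, the ambient space is $L^2(\tau)$. A $k$-thin subset of $\mathbb R^d$ has Hausdorff dimension at most $d-k$, and it is countable if $k=d$.

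### 2.2. The Bound of Order $n^{-1/10}$

**Theorem 2.1** *Under i–iii, for every selector, $E_{1/10}$ is 1-thin.*

**Corollary 2.1** *Under i–iii, the following hold for every selector.*

(a) *$E_{1/10}$ is meagre in $C^2(\tau)$, and it is null for every Gaussian measure with full support on $L^2(\tau)$.*

(b) *Let $\theta\mapsto\lambda_\theta\in\mathcal H^2$ be a $C^1$ immersion of an open subset of $\mathbb R^p$ into $C^2(\tau)$. The parameters $\theta$ such that $\lambda_\theta\in E_{1/10}$ and $\ell_1(\lambda_\theta,\partial_i\lambda_\theta)\ne0$ for some $i$ form a 1-thin subset of $\mathbb R^p$.*

Thus, along a curve on which Fermanian's condition holds, his rate bound is valid at all but countably many points.

**Remark 2.1** In minimax bounds, the probability can be raised to one by adding alternatives. In the countability statement just made, the constant $1/2$ of (2.1) cannot be raised. Nor can the upper limit in (2.1) be replaced by a lower limit in Theorem 2.1. Both claims are proved in Section 5.4.

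### 2.3. The Bounds of Orders $n^{-1/2}$ and $n^{-3/5}$

**Theorem 2.2** *Under i–iii, the following hold for every selector.*

(a) *The hazards in $E_{1/2}\cap\mathcal H^\infty$ for which $\lambda''w$ and $\lambda^{(4)}w$ are linearly independent form a 2-thin set.*

(b) *$E_{3/5}\cap\mathcal H^\infty$ is $k$-thin for every $k$.*

## 3. SELECTORS WITH LARGE EXCEPTIONAL SETS

Let $k\in\{1,2\}$ and write $\ell=(\ell_1,\dots,\ell_k)$. Given a $k$-dimensional subspace $V\subset C^\infty(\tau)$, call $\lambda\in\mathcal H^\infty$ *$V$-regular* if $\ell(\lambda,\cdot)$ maps $V$ bijectively onto $\mathbb R^k$.

**Theorem 3.1** *Assume i–iii. Let $\Pi$ be any Borel probability on $C^\infty(\tau)$ carried by the $V$-regular hazards in one translate of $V^\perp$, and let $\eta>0$. There exist a compact set $\mathcal C$ with $\Pi(\mathcal C)>1-\eta$, a continuous map $\Psi:\mathcal C\to\mathcal H^\infty$ with*

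$$\Psi\lambda-\lambda\in V,\qquad\|\Psi\lambda-\lambda\|\le\eta,$$

*and a selector, not depending on $G$, such that at every $\mu\in\Psi(\mathcal C)$:*

(a) *if $k=1$, then $R_n(\mu)=O_P(n^{-1/2})$;*

(b) *if $k=2$, then $R_n(\mu)=O_P(n^{-\rho})$ for every $\rho<3/5$.*

*The hazards in $\Psi(\mathcal C)$ are $V$-regular. For suitable $V$ and $\Pi$, and any $\eta<1$, the set $\Psi(\mathcal C)$ is not $(k+1)$-thin.*

Hence the codimensions in Theorems 2.1 and 2.2(a) cannot be increased, and the exponents $1/2$ and $3/5$ in Theorem 2.2 cannot be lowered.

For example, let $V$ consist of the constants. Take any prior on positive $C^\infty$ hazards with $\lambda''>0$ and a given value of $\int_\tau\lambda$. After an arbitrarily small constant is added to each hazard, the ISE bandwidth can be estimated at the root-$n$ rate with prior probability close to one. The selectors are tailored to the set $\Psi(\mathcal C)$. They mark the limits of the lower bounds and are not proposed for practical use.

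In finite dimensions the answer is exact at the endpoints too.

**Theorem 3.2** *Assume i–iii. Let $\mathcal F\subset C^\infty(\tau)$ be a subspace of dimension $d\ge2$, and let $\Theta\subset\mathcal H^\infty$ be a nonempty relatively open subset of a translate of $\mathcal F$. Suppose that $fw\ne0$ for every nonzero $f\in\mathcal F$, and that $\ell_1(\lambda,\cdot)$ and $\ell_2(\lambda,\cdot)$ are linearly independent on $\mathcal F$ for every $\lambda\in\Theta$. Then*

$$\max_{\hat h}\ \dim_{\rm H}\{\lambda\in\Theta:R_n(\lambda)=O_P(n^{-\rho})\}=\begin{cases}d,&0<\rho\le1/10,\\ d-1,&1/10<\rho\le1/2,\\ d-2,&1/2<\rho\le3/5,\\ 0,&\rho>3/5.\end{cases}$$

*In the last case the set is countable for every selector.*

**Remark 3.1** The assumptions hold for the positive polynomial hazards of degree exactly $d-1\ge4$. Indeed, $\lambda''$ and $\lambda^{(4)}$ are then linearly independent elements of $\mathcal F$, so their Gram matrix in $L^2(w)$ is nonsingular.

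## 4. THE ROLE OF THE WEIGHT FUNCTION

For a smooth, rapidly decreasing density $f$ on the line and $w\equiv1$, the form $\ell_1(f,\cdot)$ is the differential of $-\frac12\int(f')^2$. This is the functional at the centre of the analysis of Hall and Johnstone (1992). Its level sets are smooth hypersurfaces along which $\ell_1$ vanishes.

With a weight, $\ell_1$ is no longer symmetric. Integration by parts gives

$$\Omega(f,g):=\ell_1(f,g)-\ell_1(g,f)=\int(fg'-f'g)\,w' .$$

**Theorem 4.1** *Assume i–iii. Let $\theta\mapsto\lambda_\theta$ be as in Corollary 2.1(b), and suppose that, for some selector, $\lambda_\theta\in E_{1/10}$ for almost every $\theta$. Then, for all $\theta,i,j$,*

$$\ell_1(\lambda_\theta,\partial_i\lambda_\theta)=0,\qquad\Omega(\partial_i\lambda_\theta,\partial_j\lambda_\theta)=0. \tag{4.1}$$

*Consequently:*

(a) *$E_{1/10}$ contains no nonempty $C^1$ submanifold of finite codimension in $C^2(\tau)$.*

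(b) *If the family lies in a translate of a $d$-dimensional space $\mathcal F$, its number of parameters satisfies $p\le d-\frac12\operatorname{rank}(\Omega|_{\mathcal F})$. This bound equals $\lceil d/2\rceil$ for the spans of an open dense set of $d$-tuples in $C^\infty(\tau)$.*

**Remark 4.1** Consider the positive quartic hazards, so that $d=5$. Put $m_j=\int t^jw(t)\,dt$. The Pfaffian of $\Omega$ on $1,t,t^2,t^3$ is $12(m_1^2-m_0m_2)\ne0$. Hence, for every weight satisfying ii, no selector beats $n^{-1/10}$ throughout a four-parameter $C^1$ subfamily. Yet some selector has the rate $n^{-1/2}$ on a set of Hausdorff dimension four. This is why Cantor-type sets appear in the construction.

## 5. PROOFS

### 5.1. Preliminary Lemmas

Fix $\lambda\in\mathcal H^2$. Probabilities are computed under $P_\lambda$, and constants $C$ may depend on $\lambda,K,w,G$. Put

$$b=n^{-1/5},\qquad\langle f,g\rangle_w=\int fgw,\qquad v=\int\frac{\lambda w}H,\qquad W(t)=\hat\Lambda(t)-\int_0^t\lambda .$$

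We take $n$ so large that all convolutions evaluated on the support of $w$ involve only points of $(0,\tau_0)$.

We use the standard martingale representation of $\hat\Lambda$ (Andersen *et al.*, 1993). Let

$$M_i(t)=1\{X_i\le t,\delta_i=1\}-\int_0^t1\{X_i\ge s\}\lambda(s)\,ds,\qquad M=\sum_iM_i .$$

Outside the event $\{Y(\tau_0)=0\}$, we have $W=W^0+W^1$ on $\tau$, where

$$dW^0=\frac{dM}{nH},\qquad dW^1=1\{Y>0\}\Big(\frac1Y-\frac1{nH}\Big)dM .$$

That event has exponentially small probability, so we identify $W$ with $W^0+W^1$. Since $Y(t)$ is binomial, the martingale isometry gives, for deterministic $g\in L^2(\tau)$,

$$\mathbb E\Big(\int g\,dW^0\Big)^2=\frac1n\int\frac{g^2\lambda}H,\qquad \mathbb E\Big(\int g\,dW^1\Big)^2\le\frac{C\|g\|^2}{n^2}. \tag{5.1}$$

By Doob's inequality, $\|W\|_\infty=O_P(n^{-1/2})$.

We also use a consequence of the Sobolev embedding and interpolation inequalities on an interval (Adams and Fournier, 2003):

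$$\|f\|_{C^p}\le C_{p,q}\|f\|^{1-(p+1)/q}\|f\|_{C^q}^{(p+1)/q},\qquad q>p+1. \tag{5.2}$$

Let $h_n$ be the minimizer of

$$A(h)=\frac{\kappa_2^2h^4}4\|\lambda''\|_w^2+\frac v{nh}\int K^2 .$$

It is a constant multiple of $b$. The definitions of $ISE(h,\cdot)$ and of its minimizer make sense for any function in $L^2(\tau)$. Finally, define the random linear functional

$$U(f)=\big\langle f,\ h^{-1}\partial_h\hat\lambda_h\big\rangle_w\Big|_{h=\hat h_\lambda}.$$

**Lemma 5.1** *Let $L$ be a compactly supported $C^1$ function, and let $(g_n)$ be deterministic and bounded in $L^2(\tau)$. Put $Z_h=\sqrt{nh}\,L_h*dW$. Then*

$$\Big|\|Z_h\|_w^2-v\int L^2\Big|+|\langle g_n,Z_h\rangle_w|$$

*tends to zero in probability, uniformly in $h\in I_n$. At $h=h_n$ it is $O_P(b^{1/2})$.*

**Lemma 5.2** *We have $\hat h_\lambda/h_n\to1$ in probability. There is a constant $c_\lambda>0$ such that, for any random functions $f_n$ with $\|f_n\|=o_P(b^2)$,*

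$$\frac{\hat h_{\lambda+f_n}}{\hat h_\lambda}-1=(c_\lambda+o_P(1))\,b^{-2}U(f_n). \tag{5.3}$$

*If $\lambda\in\mathcal H^\infty$, then $\hat h_\lambda/h_n-1=O_P(b^{1/2})$.*

**Lemma 5.3** (a) *For deterministic $e_n$ with $\|e_n\|=1$, we have $U(e_n)=\kappa_2\ell_1(\lambda,e_n)+o_P(1)$.*

(b) *If $\lambda\in\mathcal H^\infty$, then, simultaneously for all $f\in C^5(\tau)$,*

$$U(f)=\kappa_2\ell_1(\lambda,f)+\frac{\kappa_4}6\hat h_\lambda^2\,\ell_2(\lambda,f)+\kappa_2\int(fw)''dW+O\big(\hat h_\lambda^4\|f\|+\hat h_\lambda^2\|W\|_\infty\|f\|_{C^5}\big). \tag{5.4}$$

**Lemma 5.4** *Let $S$ be a subset of a separable Hilbert space. Let $S'$ be the set of $x\in S$ for which some $k$-dimensional subspace $V_x$ satisfies*

$$\limsup_{y\to x,\ y\in S\setminus\{x\}}\frac{\|\mathrm{pr}_{V_x}(y-x)\|}{\|y-x\|}<\frac14,$$

*the upper limit being zero at isolated points. Then $S'$ is $k$-thin.*

*Proof of Lemma 5.1* We may assume $L\neq0$. Split $Z_h=Z_h^0+Z_h^1$ according to $W=W^0+W^1$. By (5.1), the smoothness of $w$ and $h\ge1/n$,

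$$\mathbb E\|Z_h^0\|_w^2=v\int L^2+O(h),\qquad \mathbb E\|Z_h^1\|_w^2\le Ch,\qquad \mathbb E\langle g_n,Z_h\rangle_w^2\le Ch .$$

Moreover, $Z_h^0=(h/n)^{1/2}\sum_i\xi_i$, where the $\xi_i=L_h*(dM_i/H)$ are i.i.d. and centred. They satisfy $\|\xi_i\|_w^2\le C/h$, and $\mathbb E\langle g,\xi_i\rangle_w^2\le C\|g\|_w^2$ for deterministic $g$. Therefore

$$\operatorname{Var}\|Z_h^0\|_w^2=\frac{h^2}{n^2}\Big[n\operatorname{Var}\|\xi_1\|_w^2+2n(n-1)\mathbb E\langle\xi_1,\xi_2\rangle_w^2\Big]\le Ch .$$

It follows that

$$D_h=\Big|\|Z_h\|_w-\Big(v\int L^2\Big)^{1/2}\Big|+|\langle g_n,Z_h\rangle_w|$$

satisfies $\mathbb ED_h^2\le Ch$. This proves the assertion at $h_n$.

The process $h\partial_hZ_h$ has the same form as $Z_h$, with the kernel $-L(x)/2-xL'(x)$. Hence $\mathbb E\|h\partial_hZ_h\|_w^2\le C$.

On a block $J=[u,2u]\cap I_n$, take a grid of $O(u^{-1/2})$ points with logarithmic mesh at most $u^{1/2}$. By the Cauchy–Schwarz inequality, the squared distance from $Z_h$ to its value at the nearest grid point is at most

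$$u^{1/2}\int_J\|h\partial_hZ_h\|_w^2\,\frac{dh}h .$$

Thus $\mathbb E\sup_JD_h^2\le Cu^{1/2}$. Summing over dyadic blocks gives $\mathbb E\sup_{I_n}D_h^2\le Cn^{-\gamma/2}$. ∎

*Proof of Lemma 5.2* On the support of $w$, we have $\hat\lambda_h-\lambda=B_h+K_h*dW$ with $B_h=K_h*\lambda-\lambda$. Both $B_h$ and $\partial_hB_h$ vanish at $h=0$, and

$$\partial_h^2B_h(x)=\int u^2K(u)\lambda''(x-hu)\,du .$$

Hence, uniformly on that support,

$$h^j\partial_h^j\big(B_h-\kappa_2h^2\lambda''/2\big)=o(h^2),\qquad j=0,1,2. \tag{5.5}$$

For these $j$, the function $h^j\partial_h^jK_h$ is of the form $L_h$ with $L\in C^1$.

Expand the square in the ISE and differentiate. Apply Lemma 5.1 with polarization to the products of two noise terms. Apply it with $g_n=\lambda''$, together with (5.5), to the cross terms. This gives

$$\sup_{h\in I_n}\frac{\big|h^j\partial_h^j\{ISE(h,\lambda)-A(h)\}\big|}{A(h)}=o_P(1),\qquad j=0,1,2. \tag{5.6}$$

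The same estimates give $\|h^j\partial_h^j(\hat\lambda_h-\lambda)\|_w=O_P(A(h)^{1/2})$, uniformly in $h$. Now

$$ISE(h,\lambda+f_n)=ISE(h,\lambda)-2\langle f_n,\hat\lambda_h-\lambda\rangle_w+\|f_n\|_w^2 ,$$

and $b^4\le CA(h)$. So (5.6) also holds for $ISE(h,\lambda+f_n)$, with the same $A$.

Since $A(xh_n)/A(h_n)=(x^4+4/x)/5$, both minimizers are $h_n(1+o_P(1))$. In particular, they are interior to $I_n$ with probability tending to one.

The derivative of $ISE(\cdot,\lambda+f_n)$ then equals $0$ at $\hat h_{\lambda+f_n}$ and $-2\hat h_\lambda U(f_n)$ at $\hat h_\lambda$. Between these points its second derivative is $A''(h_n)(1+o_P(1))$, where $A''(h_n)=5\kappa_2^2\|\lambda''\|_w^2h_n^2$. The mean value theorem gives (5.3).

If $\lambda\in\mathcal H^\infty$, the error in (5.5) is $O(h^4)$. The last assertion of Lemma 5.1 and $A'(h_n)=0$ give $h_n\partial_hISE(h_n,\lambda)=O_P(b^{9/2})$. The mean value theorem again yields the stated rate. ∎

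*Proof of Lemma 5.3* At $h=\hat h_\lambda$,

$$U(f)=\langle f,h^{-1}\partial_hB_h\rangle_w+\langle f,h^{-1}\partial_hK_h*dW\rangle_w .$$

For (a), apply (5.5) to the first term. The second is $(nh^5)^{-1/2}\langle e_n,Z_h\rangle_w$, with $L(x)=-K(x)-xK'(x)$. It is $o_P(1)$ by Lemmas 5.1 and 5.2.

For (b), Taylor's formula gives

$$h^{-1}\partial_hB_h=\kappa_2\lambda''+\kappa_4h^2\lambda^{(4)}/6+O(h^4).$$

Since $K$ is even, the second term of $U(f)$ equals $\int\{\kappa_2(fw)''+g\}\,dW$, where

$$g=h^{-1}\partial_hK_h*(fw)-\kappa_2(fw)''.$$

This function has compact support in $(0,\tau_0)$, and $\|g'\|_\infty\le Ch^2\|f\|_{C^5}$. Integration by parts bounds $|\int g\,dW|$ by $\|W\|_\infty\int|g'|$. ∎

*Proof of Lemma 5.4* Fix a countable family of $k$-dimensional subspaces whose projections are dense, in operator norm, among the orthogonal projections of rank $k$. For $x\in S'$, choose $V$ in this family and an integer $j$ such that

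$$\|\mathrm{pr}_V(y-x)\|\le\tfrac12\|y-x\|\quad\text{whenever }y\in S,\ \|y-x\|<1/j .$$

Divide the points with a given pair $(V,j)$ into countably many sets of diameter less than $1/j$. Each of these sets is a $k$-graph. ∎

### 5.2. Proofs of the Lower Bounds

Fix a selector and $\rho\in\{1/10,1/2,3/5\}$. For $\beta\in(0,1/2)$, $\varepsilon\in(0,1)$ and an integer $N$, let $S(\beta,\varepsilon,N)$ be the set of $\lambda\in\mathcal H^2$ such that

$$P_\lambda\big(R_n(\lambda)\le\varepsilon n^{-\rho}\big)\ge\tfrac12+\beta\qquad\text{for all }n\ge N .$$

If $\rho>1/10$, we also require $\lambda\in\mathcal H^\infty$ and $\|\lambda\|_{C^{60}}\le N$. Define

$$Q_\lambda(e)=\begin{cases}|\ell_1(\lambda,e)|,&\rho=1/10,\\ |\ell_1(\lambda,e)|+|\ell_2(\lambda,e)|,&\rho=1/2,\\ \|ew\|,&\rho=3/5.\end{cases}$$

The next lemma restricts the directions from which exceptional hazards can approach one another.

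**Lemma 5.5** *Let $\lambda$ and $\lambda_m\ne\lambda$ belong to $S(\beta,\varepsilon,N)$, with $d_m=\|\lambda_m-\lambda\|\to0$. Put $e_m=(\lambda_m-\lambda)/d_m$. Then*

$$\limsup_mQ_\lambda(e_m)\le C(\lambda,\beta)\,\varepsilon ,$$

*where the constant does not depend on $\varepsilon$, $N$ or the sequence.*

*Proof* Let

$$n_m=\Big\lfloor\frac{\beta^2\min_\tau\lambda}{16\,d_m^2}\Big\rfloor ,$$

and let $n$ be either $n_m$ or $32n_m$. By passing to subsequences we may assume that $n_m$ is strictly increasing.

For $n$ observations, the Kullback–Leibler divergence of $P_{\lambda_m}$ from $P_\lambda$ is

$$n\int_\tau\Big(\lambda_m\log\frac{\lambda_m}\lambda-\lambda_m+\lambda\Big)H_m\le\frac{nd_m^2}{\min_\tau\lambda}\le2\beta^2 ,$$

where $H_m\le1$ is the survival function of $X$ under $\lambda_m$. By Pinsker's inequality, the total variation distance is at most $\beta$.

Hence, with $P_\lambda$-probability at least $\beta$, both $R_n(\lambda)$ and $R_n(\lambda_m)$ are at most $\varepsilon n^{-\rho}$. On that event, $|\hat h_{\lambda_m}/\hat h_\lambda-1|\le3\varepsilon n^{-\rho}$ for large $m$. Since $d_m\asymp n^{-1/2}=o(b^2)$, Lemma 5.2 gives

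$$P_\lambda\big(|U(e_m)|\le C\varepsilon n^{1/10-\rho}\big)\ge\beta-o(1), \tag{5.7}$$

with $C=C(\lambda,\beta)$.

*The case $\rho=1/10$.* The conclusion follows from (5.7) and Lemma 5.3(a).

*The case $\rho=1/2$.* Apply (5.2) to $\lambda_m-\lambda$ with $p=5$ and $q=60$. It gives

$$\|e_m\|_{C^5}=O(d_m^{-1/10})=O(n^{1/20}).$$

The stochastic integral and the remainder in (5.4) are therefore $o_P(b^2)$. Also $\hat h_\lambda^2=h_n^2+o_P(b^2)$. So (5.7) implies the deterministic inequality

$$\Big|\kappa_2\ell_1(\lambda,e_m)+\frac{\kappa_4}6h_n^2\,\ell_2(\lambda,e_m)\Big|\le C\varepsilon n^{1/10-\rho}+o(b^2). \tag{5.8}$$

It holds at both sample sizes, and $h_{32n_m}=h_{n_m}/2$. Here $n^{1/10-\rho}=b^2$ and $\kappa_4>0$. Subtracting the two expressions gives $\limsup|\ell_2(\lambda,e_m)|\le C\varepsilon$. Inequality (5.8) also gives $\ell_1(\lambda,e_m)\to0$.

*The case $\rho=3/5$.* Inequality (5.8) still holds, and its right side is now $o(b^2)$. Thus $\ell_2(\lambda,e_m)\to0$. By Lemma 5.2,

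$$(\hat h_\lambda^2-h_n^2)\,\ell_2(\lambda,e_m)=o_P(b^{5/2})=o_P(n^{-1/2}).$$

Put $g_m=(e_mw)''$. The remainder in (5.4) and $\int g_m\,dW^1$ are also $o_P(n^{-1/2})$. It follows from (5.7) that

$$\sqrt n\int g_m\,dW^0=\frac1{\sqrt n}\sum_{i=1}^n\int\frac{g_m}H\,dM_i$$

lies in a deterministic interval of length $C\varepsilon$ with probability at least $\beta-o(1)$.

The summands are i.i.d., centred, and bounded by $O(n^{1/20})$. Their variance is $\sigma_m^2=\int g_m^2\lambda/H$. Along any subsequence on which $\sigma_m$ stays away from zero, the Berry–Esseen theorem bounds the probability of that interval by $C\varepsilon/\sigma_m+o(1)$. Hence $\limsup\sigma_m\le C\varepsilon/\beta$.

Finally, $e_mw$ has compact support in $(0,\tau_0)$, so $\|e_mw\|\le C\|g_m\|\le C\sigma_m$. ∎

*Proof of Theorems 2.1 and 2.2* Let $\lambda$ belong to the set under consideration. There is a rational $\beta$ such that, for every $\varepsilon$, we have $\lambda\in S(\beta,\varepsilon,N)$ for some $N$. Choose $V_\lambda$ as follows:

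- for $\rho=1/10$, the span of $\lambda''w$;
- for $\rho=1/2$, the span of $\lambda''w$ and $\lambda^{(4)}w$;
- for $\rho=3/5$, any $k$-dimensional space of functions supported in $\{w>\frac12\max w\}$.

In each case $\|\mathrm{pr}_{V_\lambda}e\|\le CQ_\lambda(e)$. By Lemma 5.5, a small enough rational $\varepsilon$, with a corresponding $N$, places $\lambda$ in the set $S(\beta,\varepsilon,N)'$ of Lemma 5.4. There are countably many such sets, and each is thin of the required order. ∎

*Proof of Corollary 2.1* (a) The closure of a 1-graph is a 1-graph. It meets each line of direction $e$ at most once, provided $\|\mathrm{pr}_Ve\|>a\|e\|$. These directions form a nonempty open set.

Choosing $e$ smooth shows that the closed graph has empty interior in $C^2(\tau)$. For a Gaussian measure with full support, choose $e$ in the Cameron–Martin space, which is dense. The conditional laws on lines of direction $e$ have no atoms, so the graph is null.

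(b) Near a given $\theta$, we have $\|\lambda_{\theta'}-\lambda_\theta\|\asymp|\theta'-\theta|$ and

$$\ell_1(\lambda_\theta,\lambda_{\theta'}-\lambda_\theta)=a_\theta\cdot(\theta'-\theta)+o(|\theta'-\theta|),$$

where $a_\theta=(\ell_1(\lambda_\theta,\partial_i\lambda_\theta))_i$. Repeat the preceding proof, applying Lemma 5.4 in $\mathbb R^p$ to the preimages of the sets $S(\beta,\varepsilon,N)$, with $V_\theta=\mathbb Ra_\theta$. ∎

### 5.3. Proofs of Theorems 3.1 and 3.2

We first give a selector adapted to a compact set. We then construct sets along which $\ell$ nearly vanishes.

**Lemma 5.6** *Let $\mathcal E\subset\mathcal H^\infty$ be compact in $C^\infty(\tau)$. There is a selector, not depending on $G$, with $R_n(\mu)=O_P(n^{-1/10})$ at every $\mu\in\mathcal E$. Suppose moreover that, at a given $\mu\in\mathcal E$ and for every $q\in(1,2)$,*

$$|\ell(\mu,\mu'-\mu)|\le C_q\|\mu'-\mu\|^q\qquad(\mu'\in\mathcal E). \tag{5.9}$$

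*Then $R_n(\mu)=O_P(n^{-1/2})$ if $k=1$, and $R_n(\mu)=O_P(n^{-\rho})$ for all $\rho<3/5$ if $k=2$. If $k=2$, (5.9) holds with $q=2$, and $\mathcal E$ lies in a finite-dimensional affine space, then $R_n(\mu)=O_P(n^{-3/5})$.*

**Lemma 5.7** *Let $\mathcal C$ be a set of $V$-regular hazards, compact in $C^\infty(\tau)$ and contained in a translate of $V^\perp$. Let $(\mathcal P_m)$ be nested finite partitions of $\mathcal C$. Suppose that the cells of $\mathcal P_m$ have $C^4$-diameter at most $r_m$ and mutual $L^2$-distances at least $g_m>0$, and that $s_m=\sum_{j\ge m}r_j<\infty$.*

*For every $\eta>0$, there is a continuous map $\Psi$ from $\mathcal C$ to the $V$-regular hazards, with $\Psi\lambda-\lambda\in V$ and $\|\Psi\lambda-\lambda\|\le\eta$, having the following property. For each $q>0$ such that $s_m^2=O(g_{m+1}^q)$, inequality (5.9) holds for all $\mu,\mu'\in\Psi(\mathcal C)$.*

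*Proof of Lemma 5.6* Fix a dense sequence in $\mathcal E$. Let $\tilde\mu$ be its first member for which

$$\sup_{t\in\tau}\Big|\hat\Lambda(t)-\int_0^t\tilde\mu\Big|$$

is within $1/n$ of the infimum over $\mathcal E$. Define $\hat h=\hat h_{\tilde\mu}$.

Let $\mu\in\mathcal E$ be the true hazard, and put $f=\tilde\mu-\mu$. The primitive of $f$ has supremum norm at most $2\|W\|_\infty+1/n=O_P(n^{-1/2})$. Integration by parts gives

$$\ell_i(\mu,f)=O_P(n^{-1/2}),\qquad i=1,2.$$

Applying (5.2) to the primitive gives $\|f\|_{C^5}=O_P(n^{-1/2+\epsilon})$ for every $\epsilon>0$. In finite dimensions all norms are equivalent, and we may take $\epsilon=0$.

Both (5.3) and (5.4) allow random $f$. Together they give

$$R_n(\mu)\le O_P(1)\Big\{n^{2/5}|\ell_1(\mu,f)|+|\ell_2(\mu,f)|+n^{-1/10}\|f\|_{C^5}\Big\}.$$

This is always $O_P(n^{-1/10})$. Under (5.9), we have $\ell_i(\mu,f)=O_P(n^{-1+\epsilon})$ for $i\le k$ and every $\epsilon>0$, with $\epsilon=0$ in the last case of the lemma. Substitution gives the stated rates. ∎

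*Proof of Lemma 5.7* The map $\ell$ is bounded and bilinear on $C^4(\tau)\times C^4(\tau)$. By compactness, $\mathcal C$ has a $C^4$-neighbourhood $\mathcal O$ of fixed radius consisting of positive functions $\mu$ for which $\ell(\mu,\cdot)|_V$ has a uniformly bounded inverse.

Choose one point in each cell. For $\lambda\in\mathcal C$, let $\lambda_m$ be the chosen point of its cell in $\mathcal P_m$. Start from $\mu_{m_0}=\lambda_{m_0}$ at a large index $m_0$, and define

$$\mu_{m+1}=\mu_m+(\lambda_{m+1}-\lambda_m)+z_m ,$$

where $z_m$ is the unique element of $V$ such that

$$\ell(\mu_m,\mu_{m+1}-\mu_m)=0. \tag{5.10}$$

As long as $\mu_m\in\mathcal O$, we have $\|z_m\|_{C^4}\le Cr_m$, and hence $\|\mu_{m+1}-\lambda_{m+1}\|_{C^4}\le Cs_{m_0}$. For $m_0$ large, the recursion and its limit therefore stay in $\mathcal O$. Put

$$\Psi\lambda=\lambda+\sum_{m\ge m_0}z_m .$$

Then $\|\Psi\lambda-\lambda\|\le\eta$ for $m_0$ large, and $\|\Psi\lambda-\mu_m\|_{C^4}\le Cs_m$. Each $z_m$ is a locally constant function of $\lambda$, and the series converges uniformly in $V$. So $\Psi$ is continuous.

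By (5.10),

$$\ell(\mu_m,\Psi\lambda-\mu_m)=\sum_{j\ge m}\ell(\mu_m-\mu_j,\mu_{j+1}-\mu_j)=O(s_m^2).$$

If $\lambda$ and $\lambda'$ share a cell of $\mathcal P_m$, with $m\ge m_0$, they have the same $\mu_m$. Subtract the two estimates. Then replace $\mu_m$ by $\Psi\lambda$ in the first argument, at a further cost of $O(s_m^2)$. This yields

$$|\ell(\Psi\lambda,\Psi\lambda'-\Psi\lambda)|\le Cs_m^2 .$$

Take $m$ to be the last index at which $\lambda\ne\lambda'$ share a cell. Since $\lambda'-\lambda\in V^\perp$,

$$\|\Psi\lambda'-\Psi\lambda\|\ge\|\lambda'-\lambda\|\ge g_{m+1},$$

and (5.9) follows. Pairs in different cells of $\mathcal P_{m_0}$ have images at distance at least $g_{m_0}$. They are covered by enlarging the constant. ∎

*Proof of Theorem 3.1* We may assume $\eta<1$. The space $C^\infty(\tau)$ is Polish. So there is a compact set $\mathcal K$ of $V$-regular hazards, in the given translate of $V^\perp$, with $\Pi(\mathcal K)>1-\eta/2$.

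Let $c_i(\lambda)$ be the coefficients of $\lambda$ in the orthonormal Legendre basis of $L^2(\tau)$. The set $\mathcal K$ is bounded in every $C^p(\tau)$, so the error of polynomial approximation decreases on it faster than any power of the degree. Hence there are nondecreasing positive integers $D_m=2^{o(m)}$ with

$$\sum_{i>D_m}c_i(\lambda)^2\le4^{-m}\qquad(\lambda\in\mathcal K).$$

Put $g_m=\eta2^{-m}/(8m^2D_m)$. Let $t_1,t_2,\dots$ be independent and uniform on $[0,1]$. Define $\mathcal C$ as the set of $\lambda\in\mathcal K$ such that

$$\operatorname{dist}\big(c_i(\lambda),\,t_i+2^{-m}\mathbb Z\big)\ge g_m\qquad\text{for all }m\ge1,\ i\le D_m .$$

A given $\lambda\in\mathcal K$ is excluded with probability at most $\sum_m2^{m+1}D_mg_m<\eta/2$. By Fubini's theorem, we can fix the $t_i$ so that the compact set $\mathcal C$ has $\Pi(\mathcal C)>1-\eta$.

Let $\mathcal P_m$ classify the points of $\mathcal C$ by the grid intervals containing their first $D_m$ coefficients. These partitions are finite and nested. Distinct cells are at distance at least $g_m$, and each cell has $L^2$-diameter at most $(\sqrt{D_m}+2)2^{-m}$.

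By (5.2), we may take $r_m=2^{-m+o(m)}$. Thus $s_m^2=O(g_{m+1}^q)$ for every $q<2$. Lemmas 5.7 and 5.6, with $\mathcal E=\Psi(\mathcal C)$, prove (a) and (b).

It remains to prove the last assertion. Take $\lambda_*(t)=1+t^4$, and let $V$ be spanned by the functions $\lambda_*^{(2i)}w$, $1\le i\le k$. Then $\lambda_*$ is $V$-regular. Let $(\psi_i)$ be an orthonormal basis of $V^\perp$ consisting of smooth functions. Let $\Pi$ be the law of

$$\lambda_*+\sum_i\alpha_i\zeta_i\psi_i ,$$

where the $\zeta_i$ are independent and uniform on $[-1,1]$. Choose $\alpha_i>0$ so small that the series always converges in $C^\infty(\tau)$ to a $V$-regular hazard.

Suppose that $\Psi(\mathcal C)$ were $(k+1)$-thin. Then some closed $(k+1)$-graph $\Gamma$, with subspace $V_1$ and constant $a<1$, would satisfy $\Pi(\Psi^{-1}\Gamma)>0$.

For $d$ large, the space $\mathcal F_d=V\oplus\operatorname{span}(\psi_1,\dots,\psi_d)$ contains a $(k+1)$-dimensional subspace $V_2$ with $\|\mathrm{pr}_{V_2}-\mathrm{pr}_{V_1}\|<1-a$. So $\Gamma$ is also a graph with respect to $V_2$. It therefore meets each translate of $\mathcal F_d$ in a set of dimension at most $d-1$.

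By Fubini's theorem, however, $\Psi^{-1}\Gamma$ meets some translate of $\operatorname{span}(\psi_1,\dots,\psi_d)$ in a set of positive $d$-dimensional measure. The image of this set lies in $\Gamma$ and in one translate of $\mathcal F_d$. It has dimension at least $d$, because $\Psi$ does not decrease distances. This is a contradiction. ∎

*Proof of Theorem 3.2* **Upper bounds.** If $R_n(\lambda)=O_P(n^{-\rho})$, then $\lambda\in E_{\rho'}$ for all $\rho'<\rho$. Repeat the proof of Theorems 2.1 and 2.2 inside the Euclidean space $(\mathcal F,\|\cdot\|)$.

For $\rho'=1/10$ and $\rho'=1/2$, let $V_\lambda$ be spanned by the vectors representing $\ell_i(\lambda,\cdot)|_{\mathcal F}$, with $i\le1$ and $i\le2$ respectively. For $\rho'=3/5$, take $V_\lambda=\mathcal F$ and use $\|e\|\le C\|ew\|$ on $\mathcal F$. The three exceptional sets are then 1-thin, 2-thin and $d$-thin in a space of dimension $d$.

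**Attainment.** For $\rho\le1/10$, apply Lemma 5.6 to a closed ball in $\Theta$. Dimension zero is attained at every rate by a selector $\hat h_{\lambda_*}$ with $\lambda_*\in\Theta$ fixed.

It remains to treat $k\in\{1,2\}$ with $k<d$. Fix $\lambda_*\in\Theta$, and let $V\subset\mathcal F$ be spanned by the vectors representing $\ell_i(\lambda_*,\cdot)|_{\mathcal F}$, $i\le k$. All hazards of $\Theta$ near $\lambda_*$ are $V$-regular.

Among these, in the $(d-k)$-dimensional space $\lambda_*+(\mathcal F\cap V^\perp)$, choose disjoint closed balls that avoid $\lambda_*$ and converge to it. In the $j$-th ball place a product $\mathcal C_j$ of $d-k$ central Cantor sets with contraction ratio $a_j<1/2$, where $a_j\to1/2$. Then

$$\dim_{\rm H}\mathcal C_j=\frac{(d-k)\log2}{\log(1/a_j)}\longrightarrow d-k .$$

For the natural partitions of $\mathcal C_j$, the quantities $r_m$, $s_m$ and $g_m$ are all of order $a_j^m$. Hence Lemma 5.7 applies with $q=2$. It gives maps $\Psi_j$, whose displacements we choose so small that the images lie in $\Theta$ and converge to $\lambda_*$.

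The set

$$\mathcal E=\{\lambda_*\}\cup\bigcup_j\Psi_j(\mathcal C_j)$$

is compact. Each piece $\Psi_j(\mathcal C_j)$ projects orthogonally onto $\mathcal C_j$. It therefore has at least the same dimension, and it is at positive distance from the rest of $\mathcal E$.

So (5.9) holds with $q=2$ at every point of $\mathcal E\setminus\{\lambda_*\}$, a set of dimension at least $d-k$. On this set, Lemma 5.6 gives the rate $n^{-1/2}$ if $k=1$ and $n^{-3/5}$ if $k=2$. ∎

### 5.4. Proofs of Theorem 4.1 and Remark 2.1

*Proof of Theorem 4.1* The set of $\theta$ at which some $\ell_1(\lambda_\theta,\partial_i\lambda_\theta)$ is nonzero is open. It is null by Corollary 2.1(b) and the hypothesis, so it is empty.

For maps that are smooth in $\theta$,

$$\partial_i\,\ell_1(\lambda_\theta,\partial_j\lambda_\theta)-\partial_j\,\ell_1(\lambda_\theta,\partial_i\lambda_\theta)=\Omega(\partial_i\lambda_\theta,\partial_j\lambda_\theta).$$

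By mollification, this identity holds for $C^1$ maps in the sense of distributions. Its left side vanishes and its right side is continuous. This proves (4.1).

A subspace of $\mathcal F$ on which $\Omega$ vanishes has dimension at most $d-\frac12\operatorname{rank}(\Omega|_{\mathcal F})$. This gives the inequality in (b).

By ii, there is an interval on which $w'>0$. Take nonzero smooth functions $\chi_1,\dots,\chi_m$ with disjoint supports in it. Since

$$\Omega(\chi_i,t\chi_i)=\int\chi_i^2w'>0,$$

the form $\Omega$ is nondegenerate on the $2m$-dimensional span of the functions $\chi_i$ and $t\chi_i$.

A subspace of codimension less than $m$ meets this span in dimension greater than $m$, so $\Omega$ cannot vanish on it. But by (4.1), applied to two-parameter subfamilies, $\Omega$ vanishes on the tangent spaces of any $C^1$ submanifold contained in $E_{1/10}$. As $m$ is arbitrary, (a) follows.

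Finally, the determinant of $\Omega$ on the first $2\lfloor d/2\rfloor$ members of a $d$-tuple is a continuous polynomial in the tuple. We have just shown that it is not identically zero. It is therefore nonzero on an open dense set, which completes (b). ∎

*Proof of Remark 2.1* Consider a segment $\lambda_\theta=\lambda+\theta\psi$, $|\theta|<1$, in $\mathcal H^2$, with $\ell_1(\lambda_\theta,\psi)\ne0$. Let $u_j=2^{-3^j}$. Restrict $\theta$ to the uncountable set of sums $\sum_{j\ge1}\omega_ju_j$ with $\omega_j\in\{0,1\}$.

Let $j$ be the first index with $u_j<n^{-1/3}$. A root-$n$ estimate of $\theta$, obtained from $\hat\Lambda$, identifies $\omega_1,\dots,\omega_{j-1}$ with probability tending to one. Guess $\omega_j$ by $1\{X_1<X_2\}$, set the later digits to zero, and call the result $\tilde\theta$.

On an event of probability tending to $1/2$, we have $|\tilde\theta-\theta|\le2/n$. On that event, Lemmas 5.2 and 5.3(a) show that the selector $\hat h_{\lambda_{\tilde\theta}}$ has error $O_P(n^{-3/5})$. So, for $\rho=1/10$, the left side of (2.1) is at most $1/2$ at uncountably many points of the segment.

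For the second claim, let $(\lambda_n)$ be a dense sequence in $\mathcal H^2$, and use $\hat h_{\lambda_n}$ at sample size $n$. The hazards with $\|\lambda-\lambda_n\|<1/n$ infinitely often form a dense $G_\delta$ subset of $\mathcal H^2$. At each of them, the same lemmas give $R_n(\lambda)=O_P(n^{-3/5})$ along a subsequence. This set is not meagre, so it is not 1-thin. ∎
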